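\documentclass[11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newcommand*{\IE}{\mathbb{E}}
\newcommand*{\hk}{\hat{\kappa}}
\newcommand*{\mup}{\overline{m}}
\newcommand*{\mlo}{\underline{m}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Identification of age-dependent HARA risk preferences from mean consumption and investment profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we ask whether age-dependent risk preferences can be recovered from two curves: expected consumption, and the ratio of expected risky exposure to expected wealth. The setting is the Black-Scholes life-cycle model with HARA utilities of Lichtenstern, Shevchenko and Zagst (2019) (arXiv:1908.09976), who fit exponential preference functions to such curves. We impose no parametric form on the age dependence. Market, income and floors are known, the consumption curve is continuous and the allocation curve is continuously differentiable. We prove that at most one preference profile whose risk tolerance is integrable in age fits both curves exactly, and we recover it from a nonlinear Volterra equation. The integrability condition is sharp. If the curves come from a risk aversion that is continuous and positive up to and including retirement, then integrability of any given sublinear function of risk tolerance leaves uncountably many exact fits. If surplus consumption is also Lipschitz, there is a continuum of exact fits whose risk aversion is continuous and vanishes linearly at retirement. We also give explicit criteria for exact and approximate fits. A numerical evaluation of these criteria indicates that the targets used in the cited paper can be approximated arbitrarily well, with or without floors, but have no exact fit with integrable risk tolerance.
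\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Life-cycle advice is usually summarized by a consumption profile and a glide path for the equity share. Both are functions of age alone, whereas optimal decisions also depend on the state of the market. \citet{LSZ} connect the two by averaging. They solve the consumption-investment problem for hyperbolic absolute risk aversion (HARA) utilities with an age-dependent weight $a(t)$, an age-dependent exponent $b(t)$ and a terminal exponent $\hat b$. They then choose exponential functions $a$ and $b$ by least squares, so that the mean decisions follow a hump-shaped consumption curve and the $(100-\text{age})\%$ rule. The fitted risk aversion decreases with age. To interpret such an estimate, one has to know whether the two mean curves determine the preferences at all, or whether the exponential form does the work. This is the question we study.

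Related literature on the direct problem starts with \citet{Merton}; time-varying risk aversion is treated by \citet{Steffensen} and \citet{Aase}. On the inverse problem, \citet{HeHuang} and \citet{CHO}, following Black, recover utilities from consumption and investment given as functions of time and wealth. \citet{CaoWuXu} identify utilities and a discounting scheme from optimal policies. \citet{DybvigRogers} use one realized path and a time-homogeneous utility. \citet{AZ} treat existence, uniqueness and stability when the value function is given.

The work closest to ours is \citet{LSZ}, which supplies the model and the two statistics but does not discuss identification, and \citet{CHO} and \citet{CaoWuXu}. The latter two allow general utilities and need the decisions at all wealth levels. We keep the HARA form and observe only first moments for a single initial wealth. The resulting integral equation is nonlinear, because the unknown function sits in the exponent of the kernel. A linear counterpart is the deconvolution problem for infinite-server queues of \citet{GK}. For certain linear Volterra equations, \citet{DO} show that uniqueness depends on the solution class.

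Our main contribution is a sharp threshold for identification, stated in terms of the risk tolerance $\eta=1/(1-b)$. Throughout, market, income and floors are known, the consumption curve is continuous and the glide path is continuously differentiable.
\begin{enumerate}
\item At most one exact fit satisfies $\int_0^T\eta(t)\,dt<\infty$. Its risk tolerance is automatically continuous, up to a null set (Theorem \ref{thm:ident}).
\item Suppose that there is an exact fit with $b<1$ continuous on $[0,T]$. Then uniqueness fails under $\int_0^T\Phi(\eta(t))\,dt<\infty$ for every nondecreasing $\Phi$ with $\Phi(k)/k\to0$, even if $\hat b$ is known (Theorem \ref{thm:sharp}). For Lipschitz surplus consumption it also fails among continuous $b$ for which $1-b(t)$ is of order $T-t$, and then $\hat b$ is not determined either (Theorem \ref{thm:twins}).
\item Under explicit inequalities on the two curves, the calibration error can be made arbitrarily small, whether or not an exact fit with integrable $\eta$ exists (Theorem \ref{thm:approx}). For Lipschitz surplus consumption, recovery among monotone $\eta$ with a common bound is H\"older stable (Theorem \ref{thm:stable}).
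\end{enumerate}

We first differentiate a Volterra equation of the first kind, which is standard \citep{GLS}. Uniqueness under mere integrability then needs a regularity argument that compares successive truncation levels of the risk tolerance. The sharpness proof uses chattering controls \citep{Warga} and repeated corrections on small sets, an idea familiar from \citet{Alberti}.

Section \ref{sec:model} describes the model and the calibration problem, and Section \ref{sec:solution} states the results. Section \ref{sec:case} evaluates them numerically for the targets of \citet{LSZ}, and Section \ref{sec:conclusion} concludes. All proofs are in \ref{app:proofs}.

\section{The financial market model and calibration problem}
\label{sec:model}
The market consists of a bank account with rate $r$ and one Black-Scholes asset with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $W$ with augmented filtration $(\mathcal F_t)$. Put $\gamma=(\mu-r)/\sigma$ and $\tilde Z(t)=e^{-(r+\gamma^2/2)t-\gamma W(t)}$. An investor who retires at $T$, consumes at rate $c$ and holds the amount $H$ in the risky asset has wealth
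\begin{align*}
dV(t)=\big(rV(t)+(\mu-r)H(t)-c(t)+y(t)\big)dt+\sigma H(t)\,dW(t),\qquad V(0)=v_0 .
\end{align*}
The income $y\ge0$ and the consumption floor $\bar c\ge0$ are deterministic and continuous, and $F\ge0$ is the terminal floor. We assume $v_0>F(0)$, where
\begin{align*}
F(t)=\int_t^Te^{-r(u-t)}\big(\bar c(u)-y(u)\big)du+e^{-r(T-t)}F .
\end{align*}
All these quantities are known, as is the discount rate $\beta$.

A \emph{preference profile} $P=(a,b,\hat b)$ consists of Borel functions $a>0$ and $b<1$ on $[0,T)$ and a number $\hat b<1$. The marginal utilities of consumption and terminal wealth are
\begin{align*}
\partial_cU_1(t,c)=e^{-\beta t}a(t)\Big(\frac{c-\bar c(t)}{1-b(t)}\Big)^{b(t)-1},\qquad
U_2'(v)=e^{-\beta T}\Big(\frac{v-F}{1-\hat b}\Big)^{\hat b-1}.
\end{align*}
Thus the terminal weight is normalized to one, and the logarithmic case of a zero exponent is allowed. Write $\eta=1/(1-b)$ and $\hat\eta=1/(1-\hat b)$. We call $P$ \emph{admissible} if, for some $\lambda>0$, the plan
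\begin{align}\label{eq:plan}
c^\star(t)=\bar c(t)+\frac1{\eta(t)}\Big(\frac{\lambda e^{\beta t}\tilde Z(t)}{a(t)}\Big)^{-\eta(t)},\qquad
V^\star(T)=F+\frac1{\hat\eta}\big(\lambda e^{\beta T}\tilde Z(T)\big)^{-\hat\eta}
\end{align}
costs exactly $v_0$, net of income. Such a $\lambda$ is unique. By concavity the plan is then optimal: the expected utility gain from switching to any other affordable plan is at most zero. Let $Y(t,u)$ and $\hat Y(t)$ be the time $t$ prices of the payments $c^\star(u)-\bar c(u)$ at $u$ and $V^\star(T)-F$ at $T$. Optimal wealth and exposure are
\begin{align}\label{eq:VH}
V^\star(t)=F(t)+\int_t^TY(t,u)\,du+\hat Y(t),\qquad
H^\star(t)=\frac\gamma\sigma\Big(\int_t^T\eta(u)Y(t,u)\,du+\hat\eta\hat Y(t)\Big).
\end{align}
We always use this version of $H^\star$. We call $P$ \emph{standard} if $b$ extends to a continuous function $[0,T]\to(-\infty,1)$. The profiles of \citet{LSZ} are standard, and \eqref{eq:plan}--\eqref{eq:VH} is their solution.

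The \emph{targets} are a consumption curve $C\in C[0,T]$ with $C>\bar c$ and a glide path $p\in C^1[0,T]$. Following \citet{LSZ}, we compare them with $\IE[c^\star]$ and $\IE[H^\star]/\IE[V^\star]$. The calibration error of an admissible profile is
\begin{align*}
\Delta(P)=\sup_{t<T}\big|\IE[c^\star(t)]-C(t)\big|+\sup_{t<T}\big|\IE[H^\star(t)]-p(t)\IE[V^\star(t)]\big| .
\end{align*}
We call $P$ an \emph{exact fit} if $\Delta(P)=0$. When counting fits, we identify profiles that agree at almost every age. The mean wealth implied by the targets solves
\begin{align}\label{eq:v}
v'=\big(r+(\mu-r)p\big)v+y-C,\qquad v(0)=v_0 .
\end{align}
We assume throughout that $v>0$, $v(T)>F$ and $p(T)>0$.

\section{Solution: Reduction to a Volterra equation}
\label{sec:solution}
The exposure at a given age depends on the risk tolerance at all later ages. We therefore work backwards from retirement and write $\tau=T-t$.

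\subsection{The reduced problem}
Define the following quantities, which depend only on the data:
\begin{align*}
m(\tau)=e^{-rt}\big(C(t)-\bar c(t)\big),\qquad g(\tau)=(\mu-r)e^{-rt}p(t)v(t),\qquad M=e^{-rT}\big(v(T)-F\big).
\end{align*}
They are the discounted means of surplus consumption, of the excess return on the portfolio, and of the terminal surplus. For $\hk>0$ put
\begin{align*}
n_{\hk}(\tau)=g(\tau)-M\hk e^{-\hk\tau},\qquad \hk_0=g(0)/M,\qquad n=n_{\hk_0}.
\end{align*}
Then $m$ is continuous and positive, $n_{\hk}\in C^1[0,T]$ and $n(0)=0$. The unknowns are the scaled risk tolerances $\kappa(\tau)=\gamma^2\eta(T-\tau)$ and $\hk=\gamma^2\hat\eta$. We use the operators
\begin{align*}
N[\kappa](\tau)=\int_0^\tau m(s)\kappa(s)e^{-\kappa(s)(\tau-s)}ds,\qquad
Q[\kappa](\tau)=\int_0^\tau m(s)\kappa(s)^2e^{-\kappa(s)(\tau-s)}ds ,
\end{align*}
and $\|\cdot\|$ denotes the supremum norm.

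\begin{theorem}\label{thm:reduce}
A pair $(b,\hat b)$ belongs to an exact fit if and only if
\begin{align}\label{eq:first}
N[\kappa](\tau)=n_{\hk}(\tau)\qquad\text{for all }\tau\in(0,T].
\end{align}
In this case $\hk_0-m(0)/M\le\hk\le\hk_0$, and the weight is
\begin{align}\label{eq:a}
a(t)=\frac{\Gamma\big(t,C(t)-\bar c(t),\eta(t)\big)}{\Gamma\big(T,v(T)-F,\hat\eta\big)},\qquad
\Gamma(t,x,\eta)=(\eta x)^{1/\eta}e^{(\beta-r-(1+\eta)\gamma^2/2)t}.
\end{align}
\end{theorem}
So $a$ matches the consumption curve for any choice of exponents. What remains is to match $n_{\hk}$, the mean excess return on the part of the portfolio that finances consumption.

\subsection{Integrable risk tolerance}
Where $0\le n<m$, put
\begin{align*}
B=\frac{n'\sqrt{n}}{\sqrt m-\sqrt n}.
\end{align*}

\begin{theorem}\label{thm:ident}
There is at most one exact fit with $\int_0^T\eta(t)\,dt<\infty$. If it exists, then $\hk=\hk_0$ and $\kappa$ agrees almost everywhere with the unique continuous nonnegative solution on $[0,T]$ of
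\begin{align}\label{eq:second}
m(\tau)\kappa(\tau)=n'(\tau)+Q[\kappa](\tau).
\end{align}
If it exists and $n<m$ on $[0,T]$, then
\begin{align}\label{eq:test}
-n'(\tau)\le\max_{0\le s\le\tau}B(s)\qquad\text{for all }\tau\in[0,T].
\end{align}
\end{theorem}
In particular, standard profiles are identified without a parametric form. One reads off
\begin{align*}
1-\hat b=\frac{\mu-r}{\sigma^2}\,\frac{v(T)-F}{p(T)v(T)},
\end{align*}
solves \eqref{eq:second} for $b$, and obtains $a$ from \eqref{eq:a}. Inequality \eqref{eq:test} involves only the targets and can be used to reject the model. It limits how fast the exposure that finances consumption can be built up early in life, given how it is reduced later. If this exposure never increases with age, in discounted terms, we have the following existence result.

\begin{theorem}\label{thm:exist}
Let $0<\hk\le\hk_0$. Suppose that $n_{\hk}<m$ and $n_{\hk}'\ge0$ on $[0,T]$, and that $n_{\hk}>0$ on $(0,T]$. Then there is an exact fit with this $\hk$ and with $a,b$ continuous on $[0,T)$. If $\hk=\hk_0$, its risk tolerance is bounded. If $\hk<\hk_0$, then $(1-b(t))/(T-t)$ stays between two positive constants.
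\end{theorem}

\subsection{Non-integrable risk tolerance}
The second case of Theorem \ref{thm:exist} misses integrability by a logarithm. For Lipschitz $m$, fits of this kind accompany every standard fit.

\begin{theorem}\label{thm:twins}
Let $m$ be Lipschitz and suppose that there is a standard exact fit, with scaled risk tolerance $\kappa_0$. Put $\nu(\alpha)=\int_0^\infty\alpha e^{-\alpha z}(1+z)^{-1}dz$. For every sufficiently small $\alpha>0$ there is an exact fit with
\begin{align*}
\kappa(\tau)=\kappa_0(\tau)+\frac\alpha\tau+\xi_\alpha(\tau),\qquad \hk=\hk_0-\frac{m(0)}M\nu(\alpha),
\end{align*}
where $\xi_\alpha$ is continuous on $(0,T]$ and $\|\xi_\alpha\|=O(\nu(\alpha))$ as $\alpha\to0$. In particular, $b$ is continuous on $[0,T)$ and $1-b(t)\sim\gamma^2(T-t)/\alpha$ as $t\to T$.
\end{theorem}
Shortly before retirement, the mean wealth reserved for surplus consumption is of order $\tau$. With a multiple of order $1/\tau$ it still carries a mean exposure of order one, which replaces part of the exposure held for terminal wealth. Hence allowing $b(T)=1$ already destroys identification. For constant risk aversion the change in $\hat b$ need not be small.

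\begin{theorem}\label{thm:merton}
Suppose that there is an exact fit with $b\equiv\hat b$. Let $0<\hk<\hk_0$ satisfy
\begin{align}\label{eq:merton}
M(\hk_0-\hk)<\min_{0\le\tau\le T}e^{\hk\tau}m(\tau).
\end{align}
Then there is an exact fit with this $\hk$ in which $b$ is continuous on $[0,T)$ and $(1-b(t))/(T-t)$ stays between two positive constants.
\end{theorem}
If $m$ is nondecreasing, \eqref{eq:merton} reads $\hk>\hk_0-m(0)/M$. Then every positive value allowed by Theorem \ref{thm:reduce} occurs, except possibly the lower endpoint.

\begin{remark}
Take Merton's investor with $a\equiv1$, $b\equiv\hat b=-1$, no income and no floors, and let $r=0.5\%$, $\mu=5\%$, $\sigma=20\%$, $\beta=3\%$, $T=40$. Then $m(\tau)\ge Me^{-0.0015\tau}$ and $\hk_0<0.026$, so \eqref{eq:merton} always holds. Her mean consumption and her constant equity share of $56.25\%$ are therefore fitted exactly with every terminal exponent below $-1$. These fits differ in higher moments, since $\log(c^\star(t)-\bar c(t))$ has variance $\eta(t)^2\gamma^2t$.
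\end{remark}

The next theorem shows that no sublinear moment can replace the first moment in Theorem \ref{thm:ident}, and that knowing $\hat b$ does not help.

\begin{theorem}\label{thm:sharp}
Suppose that $n'(0)>0$. Let $\Phi:(0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(k)/k\to0$ as $k\to\infty$, and let $K,\varepsilon>0$. There is $\delta>0$ with the following property. For every Borel function $0<\kappa_0\le K$ with $\|N[\kappa_0]-n\|\le\delta$, there are uncountably many exact fits with $\hk=\hk_0$ and
\begin{align*}
\int_{\{\kappa\ne\kappa_0\}}\big(1+\Phi(\kappa(\tau))\big)d\tau\le\varepsilon .
\end{align*}
\end{theorem}
The hypotheses hold if $\kappa_0$ belongs to a standard exact fit, because then $N[\kappa_0]=n$ and $n'(0)=m(0)\kappa_0(0)>0$. For such targets, an exact fit is unique in the class $\eta\in L^q$ if and only if $q\ge1$.

\subsection{Approximate fits}
A least-squares calibration yields a small error rather than an exact fit. Without a shape restriction, a small error is easy to achieve.

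\begin{theorem}\label{thm:approx}
Suppose that $n'(0)>0$ and $0<n<\theta m$ on $(0,T]$ for some $\theta\le1$.
\begin{enumerate}
\item There are admissible standard profiles $P_j$, with continuous $a_j$ and with all $b_j$ taking values in one compact subset of $(-\infty,1)$, such that $\Delta(P_j)\to0$.
\item Let $\psi>0$ be continuous on $[0,T]$. For all sufficiently small $\varepsilon>0$ there is an exact fit with $\eta=\varepsilon\psi$ outside a set of ages of measure less than $\theta T$.
\end{enumerate}
\end{theorem}
The shape $\psi$ may be increasing, decreasing or hump-shaped. The construction relies on rapid oscillation, and excluding it gives stability.

\begin{theorem}\label{thm:stable}
Let $m$ be Lipschitz and $K>0$. There is a constant $L$, depending only on $K$ and the data, such that
\begin{align*}
\int_0^T|\kappa-\kappa_0|\,d\tau\le L\,\Delta(P)^{1/2}
\end{align*}
whenever $\kappa_0$ belongs to an exact fit, $\kappa$ belongs to an admissible profile $P$, and both are monotone and bounded by $K$.
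\end{theorem}

\section{Analysis of the calibration targets: A case study}
\label{sec:case}
We evaluate the criteria of Section \ref{sec:solution} for the targets of \citet{LSZ}. This section is numerical. The inequalities are checked on a grid, without rigorous error bounds, and no theorem depends on them.

\subsection{Assumptions}
Let $r=0.5\%$, $\mu=5\%$, $\sigma=20\%$, $T=40$, $v_0=250{,}000$ and $F=435{,}125$, with amounts in EUR. Income and consumption floor are $y(t)=25{,}929.8\,e^{0.0207t}$ and $\bar c(t)=14{,}736.9\,e^{0.0193t}$. The targets are
\begin{align*}
C(t)=37{,}732-25(t-26)^2,\qquad p(t)=(75-t)/100 .
\end{align*}
We solve \eqref{eq:v} by variation of constants and Simpson's rule with a step of $2.5$ years. All other entries of Table \ref{tab:case} are explicit functions of $v$.

\begin{table}[h]
\centering\small
\begin{tabular}{|ll|rrrrrrrrrr|}
\hline
& $\tau$ & 0 & 2.5 & 5 & 10 & 15 & 20 & 25 & 30 & 35 & 40\\
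& $v/1000$ & 1191 & 1070 & 964 & 788 & 652 & 547 & 462 & 390 & 321 & 250\\ \hline
HARA & $m$ & 770 & 3346 & 5665 & 9500 & 12206 & 13711 & 13937 & 12802 & 10218 & 6095\\
& $n$ & 0 & 540 & 998 & 1747 & 2367 & 2901 & 3325 & 3547 & 3419 & 2748\\
& $n'$ & 236 & 198 & 170 & 134 & 115 & 98 & 69 & 15 & $-73$ & $-203$\\
& $B$ & 0 & 133 & 123 & 101 & 91 & 83 & 66 & 17 & $-100$ & $-415$\\ \hline
CRRA & $m$ & 26881 & 28540 & 29974 & 32132 & 33276 & 33327 & 32199 & 29804 & 26048 & 20832\\
& $n$ & 0 & 210 & 369 & 610 & 825 & 1042 & 1224 & 1267 & 1012 & 259\\
& $n'$ & 97 & 72 & 56 & 43 & 43 & 42 & 27 & $-15$ & $-93$ & $-216$\\
& $B$ & 0 & 7 & 7 & 7 & 8 & 9 & 6 & $-4$ & $-23$ & $-27$\\ \hline
\end{tabular}
\caption{Reduced targets with floors (HARA) and without floors (CRRA). The age is $65-\tau$.}
\label{tab:case}
\end{table}

\subsection{Calibration and discussion}
The value $\hk_0\approx0.0248$ gives $\hat b\approx-1.04$, close to the least-squares estimate $-0.9849$ of \citet{LSZ}. However, $\max B\approx133$ while $-n'(40)\approx203$, so \eqref{eq:test} fails at age $25$. By Theorem \ref{thm:ident}, this rules out every exact fit with integrable risk tolerance. On the other hand, the table shows $0<n<m/2$ for $\tau>0$, which by Theorem \ref{thm:approx} allows an arbitrarily small error. The computation thus indicates that the infimum of $\Delta$ over standard profiles is zero and is not attained.

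\subsection{Comparison with CRRA}
Setting $\bar c\equiv0$ and $F=0$ gives the constant relative risk aversion (CRRA) form at each age. Within the exponential family, \citet{LSZ} find that this raises the sum of squared relative errors from $6.04$ to $125.35$. The table indicates that the gap disappears when $a$ and $b$ are unrestricted. Inequality \eqref{eq:test} fails again, and the hypothesis of Theorem \ref{thm:approx} holds on the grid with $\theta=0.05$. With this $\theta$, an exact fit can have any continuous positive shape of risk tolerance, suitably scaled down, at more than $95\%$ of all ages.

\section{Conclusion}
\label{sec:conclusion}
With known market, income and floors, a continuous mean consumption curve and a continuously differentiable mean glide path determine at most one HARA profile with integrable risk tolerance. When a standard fit exists, no sublinear moment condition has this property. A small calibration error controls the distance to an exact fit under further restrictions, such as Lipschitz surplus consumption and bounded monotone risk tolerance.

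We have not determined whether the continuous fits of Theorems \ref{thm:twins} and \ref{thm:merton} are unique for a given $\hat b$. It would also be useful to know which additional mean curves identify the floors.

\begin{thebibliography}{99}\footnotesize
\bibitem[Aase(2017)]{Aase} Aase, K.K., 2017. The investment horizon problem: a possible resolution. Stochastics 89, 115--141.
\bibitem[Alberti(1991)]{Alberti} Alberti, G., 1991. A Lusin type theorem for gradients. Journal of Functional Analysis 100, 110--118.
\bibitem[Angoshtari and Zariphopoulou(2026)]{AZ} Angoshtari, B., Zariphopoulou, T., 2026. On the solvability and regularization of inverse investment problems. arXiv:2612.27535.
\bibitem[Cao et al.(2024)]{CaoWuXu} Cao, H., Wu, Z., Xu, R., 2024. Inference of utilities and time preference in sequential decision-making. arXiv:2405.15975.
\bibitem[Cox et al.(2014)]{CHO} Cox, A.M.G., Hobson, D., Ob{\l}\'oj, J., 2014. Utility theory front to back: inferring utility from agents' choices. International Journal of Theoretical and Applied Finance 17. arXiv:1101.3572.
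\bibitem[Darbenas and Oliver(2019)]{DO} Darbenas, Z., Oliver, M., 2019. Uniqueness of solutions for weakly degenerate cordial Volterra integral equations. Journal of Integral Equations and Applications 31.
\bibitem[Dybvig and Rogers(1997)]{DybvigRogers} Dybvig, P.H., Rogers, L.C.G., 1997. Recovery of preferences from observed wealth in a single realization. Review of Financial Studies 10, 151--174.
\bibitem[Goldenshluger and Koops(2019)]{GK} Goldenshluger, A., Koops, D.T., 2019. Nonparametric estimation of service time characteristics in infinite-server queues with nonstationary Poisson input. Stochastic Systems 9, 183--207.
\bibitem[Gripenberg et al.(1990)]{GLS} Gripenberg, G., Londen, S.-O., Staffans, O., 1990. Volterra Integral and Functional Equations. Cambridge University Press.
\bibitem[He and Huang(1994)]{HeHuang} He, H., Huang, C., 1994. Consumption-portfolio policies: an inverse optimal problem. Journal of Economic Theory 62, 257--293.
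\bibitem[Lichtenstern et al.(2019)]{LSZ} Lichtenstern, A., Shevchenko, P.V., Zagst, R., 2019. Optimal life-cycle consumption and investment decisions under age-dependent risk preferences. arXiv:1908.09976.
\bibitem[Merton(1971)]{Merton} Merton, R.C., 1971. Optimum consumption and portfolio rules in a continuous-time model. Journal of Economic Theory 3, 373--413.
\bibitem[Steffensen(2011)]{Steffensen} Steffensen, M., 2011. Optimal consumption and investment under time-varying relative risk aversion. Journal of Economic Dynamics and Control 35, 659--667.
\bibitem[Warga(1972)]{Warga} Warga, J., 1972. Optimal Control of Differential and Functional Equations. Academic Press.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}
Write $\mlo=\min m$, $\mup=\max m$, and $|A|$ for Lebesgue measure. We use three elementary facts. First, for integrable $\kappa\ge0$, Tonelli's theorem gives
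\begin{align}\label{eq:tonelli}
N[\kappa](\tau)=\int_0^\tau\big(m\kappa-Q[\kappa]\big)ds .
\end{align}
In particular, $N[\kappa]$ has Lipschitz constant at most $\mup K(1+KT)$ if $\kappa\le K$. Second, for $k,x\ge0$,
\begin{align}\label{eq:lip}
\big|\partial_k(ke^{-kx})\big|\le1,\qquad \big|\partial_k(k^2e^{-kx})\big|=k|2-kx|e^{-kx}\le2ke^{-kx/2}.
\end{align}
Third, if $0\le s\kappa(s)\le S$ for all $s$, then for $i=1,2,3$ and $0<s\le\tau$,
\begin{align}\label{eq:dom}
\kappa(s)^ie^{-\kappa(s)(\tau-s)}\le e^S\kappa(s)^ie^{-\kappa(s)\tau}\le e^S\,i!\,\tau^{-i}.
\end{align}
If such a $\kappa$ is continuous on $(0,T]$, dominated convergence shows that $Q[\kappa]$ is continuous and $N[\kappa]'=m\kappa-Q[\kappa]$ on $(0,T]$.

\subsection{The reduced problem}

\begin{proof}[Proof of Theorem \ref{thm:reduce}]
Fix $b$ and $\hat b$, and for the moment let $a$ and $\lambda$ in \eqref{eq:plan} be arbitrary. Put $x(t)=\IE[c^\star(t)]-\bar c(t)$, $\hat x=\IE[V^\star(T)]-F$ and $L_\eta(t)=e^{\eta\gamma W(t)-\eta^2\gamma^2t/2}$. Since $\tilde Z(t)^{-\eta}=e^{\eta(r+(1+\eta)\gamma^2/2)t}L_\eta(t)$, we have
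\begin{align}\label{eq:bij}
a(t)=\lambda\Gamma(t,x(t),\eta(t)),\qquad 1=\lambda\Gamma(T,\hat x,\hat\eta).
\end{align}
So every positive pair $(x,\hat x)$ arises from exactly one pair $(a,\lambda)$. Log-normality also gives
\begin{align*}
Y(t,u)=x(u)e^{-(r+\gamma^2\eta(u))(u-t)}L_{\eta(u)}(t),\qquad
\hat Y(t)=\hat xe^{-(r+\gamma^2\hat\eta)(T-t)}L_{\hat\eta}(t).
\end{align*}
Let $x$ be bounded. The plan then has finite cost and is replicable, with wealth $V^\star$ as in \eqref{eq:VH}. The price $Y(\cdot,u)$ has diffusion coefficient $\gamma\eta(u)Y(\cdot,u)$. Moreover, $\sup_{\eta>0}(1+\eta)L_\eta(t)$ is bounded while $(t,W(t))$ stays in a compact subset of $(0,T]\times\mathbb R$. After localization, the stochastic Fubini theorem therefore gives the formula for $H^\star$ in \eqref{eq:VH}, also for unbounded $\eta$.

Put $m_P(\tau)=e^{-rt}x(t)$, $M_P=e^{-rT}\hat x$ and $g_P(\tau)=(\mu-r)e^{-rt}\IE[H^\star(t)]$. Taking expectations in \eqref{eq:VH} and using Tonelli's theorem, we obtain
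\begin{align}
g_P(\tau)&=\int_0^\tau m_P(s)\kappa(s)e^{-\kappa(s)(\tau-s)}ds+M_P\hk e^{-\hk\tau},\label{eq:gP}\\
e^{-rt}\big(\IE[V^\star(t)]-F(t)\big)&=\int_0^\tau m_P(s)e^{-\kappa(s)(\tau-s)}ds+M_Pe^{-\hk\tau}
=M_P+\int_0^\tau(m_P-g_P)\,ds.\label{eq:VP}
\end{align}
As $F'(t)=rF(t)-\bar c(t)+y(t)$, this says that $\IE[V^\star]$ is absolutely continuous with
\begin{align}\label{eq:meanode}
\tfrac d{dt}\IE[V^\star]=r\IE[V^\star]+(\mu-r)\IE[H^\star]-\IE[c^\star]+y .
\end{align}
In the same way, \eqref{eq:v} gives
\begin{align}\label{eq:vint}
e^{-rt}\big(v(t)-F(t)\big)=M+\int_0^\tau(m-g)\,ds .
\end{align}

For an exact fit, \eqref{eq:meanode} shows that $\IE[V^\star]=v$. Hence $(m_P,M_P,g_P)=(m,M,g)$, so \eqref{eq:gP} is \eqref{eq:first} and \eqref{eq:bij} gives \eqref{eq:a}. Conversely, assume \eqref{eq:first} and choose $(a,\lambda)$ such that $(m_P,M_P)=(m,M)$. Then $g_P=g$ on $(0,T]$, and $\IE[V^\star]=v$ by \eqref{eq:VP} and \eqref{eq:vint}. At $t=0$ this is the budget equation, so $P$ is admissible and an exact fit.

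Finally, $0\le\int_0^\tau N[\kappa]\,ds\le\int_0^\tau m\,ds$ by Tonelli's theorem. Dividing by $\tau$ and letting $\tau\to0$ yields $0\le n_{\hk}(0)=M(\hk_0-\hk)\le m(0)$.
\end{proof}

\subsection{Integrable risk tolerance}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
Let $\kappa$ be an integrable solution of \eqref{eq:first}. By \eqref{eq:tonelli}, $n_{\hk}(0)=0$, so $\hk=\hk_0$, and \eqref{eq:second} holds almost everywhere.

\emph{Boundedness.} Split $[0,T]$ into finitely many intervals $I$ with $\int_I\kappa\le1/2$. Let $I=[\tau_0,\tau_1]$ be one of them, and assume inductively that $\kappa$ is essentially bounded on $[0,\tau_0]$. Then, for some constant $A$, the function $u=m\kappa$ satisfies
\begin{align}\label{eq:sub}
u(\tau)\le A+\int_{\tau_0}^\tau u(s)\kappa(s)e^{-\kappa(s)(\tau-s)}ds\qquad\text{for almost all }\tau\in I .
\end{align}
For $L>0$ put $\Psi(L)=\int_Iu\min\{1,\kappa/L\}\,d\tau$. Bounding either the minimum or the exponential by one gives
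\begin{align*}
\int_s^{\tau_1}\kappa(s)e^{-\kappa(s)(\tau-s)}\min\Big\{1,\frac{\kappa(\tau)}L\Big\}d\tau\le\min\Big\{1,\frac{\kappa(s)}{2L}\Big\},\qquad s\in I .
\end{align*}
Multiply \eqref{eq:sub} by $\min\{1,\kappa(\tau)/L\}$ and integrate over $I$. The result is
\begin{align*}
\Psi(L)\le\frac A{2L}+\Psi(2L).
\end{align*}
Since $u$ is integrable, $\Psi(2^jL)\to0$ as $j\to\infty$. Iteration gives $L\Psi(L)\le A$, and letting $L\to\infty$ gives $\int_Iu\kappa\le A$. By \eqref{eq:sub}, $u\le2A$ almost everywhere on $I$. This completes the induction. Hence $Q[\kappa]$ is continuous, and $(n'+Q[\kappa])/m$ is a continuous version of $\kappa$ that solves \eqref{eq:second} everywhere.

\emph{Uniqueness.} If $0\le\kappa_1,\kappa_2\le K$ solve \eqref{eq:second}, then \eqref{eq:lip} gives
\begin{align*}
m(\tau)|\kappa_1(\tau)-\kappa_2(\tau)|\le2K\int_0^\tau m|\kappa_1-\kappa_2|\,ds .
\end{align*}
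So $\kappa_1=\kappa_2$ by Gronwall's inequality, and \eqref{eq:a} determines $a$.

\emph{Inequality \eqref{eq:test}.} Use the continuous version of $\kappa$ and write $Q=Q[\kappa]$. Both $n$ and $Q$ are positive on $(0,T]$. There, the Cauchy-Schwarz inequality gives
\begin{align*}
Q'(\tau)=m(\tau)\kappa(\tau)^2-\int_0^\tau m(s)\kappa(s)^3e^{-\kappa(s)(\tau-s)}ds\le\frac{(n'+Q)^2}{m}-\frac{Q^2}{n}.
\end{align*}
Fix $\tau>0$ and let $s$ maximize $Q$ on $[0,\tau]$. Then $s>0$ and $Q'(s)\ge0$. Since $n'+Q=m\kappa\ge0$, it follows that $(n'+Q)\sqrt n\ge Q\sqrt m$ at $s$, that is, $Q(s)\le B(s)$. Thus $-n'(\tau)\le Q(\tau)\le B(s)$. At $\tau=0$ the inequality follows from $n'(0)\ge0=B(0)$.
\end{proof}

The following lemma holds for any continuous $m>0$.

\begin{lemma}\label{lem:exist}
Let $f\in C^1[0,T]$ satisfy $f<m$ and $f'\ge0$ on $[0,T]$, and $f>0$ on $(0,T]$. Then $N[\kappa]=f$ on $(0,T]$ for some continuous $\kappa>0$ on $(0,T]$. If $f(0)=0$, then $\kappa$ extends continuously to $[0,T]$. If $f(0)>0$, then $\tau\kappa(\tau)$ stays between two positive constants.
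\end{lemma}

\begin{proof}
Let $f(0)=0$. Put $K=\max f'/(m-f)$ and let $\chi$ be the projection onto $[0,K+1]$. By \eqref{eq:lip} and Picard iteration, $m\kappa=f'+Q[\chi(\kappa)]$ has a continuous solution on $[0,T]$. It satisfies $\kappa\ge0$ and $\kappa(0)\le K$. Suppose that it first reaches $K+1$ at $\tau$. The projection is inactive on $[0,\tau]$, so $N[\kappa]=f$ there by \eqref{eq:tonelli}. Hence $(K+1)m(\tau)\le f'(\tau)+(K+1)f(\tau)$, which contradicts the choice of $K$. Therefore
\begin{align}\label{eq:both}
N[\kappa]=f,\qquad m\kappa=f'+Q[\kappa]\qquad\text{on }(0,T].
\end{align}
The Cauchy-Schwarz inequality gives $N[\kappa](\tau)^2\le\mup\tau Q[\kappa](\tau)$. So every nonnegative solution of \eqref{eq:both} satisfies
\begin{align}\label{eq:lower}
\tau\kappa(\tau)\ge f(\tau)^2/\mup^2>0 .
\end{align}

Now let $f(0)>0$. Apply the first case to $f_j(\tau)=(1-e^{-j\tau})f(\tau)$ and call the solution $\kappa_j$. Note that $\tau f_j'(\tau)\le A:=\|f\|+T\|f'\|$. Choose $\vartheta\in(0,1)$ and $d>0$ with $m-f/\vartheta\ge d$. Let $\tau>0$ maximize $s\kappa_j(s)$ on $[0,T]$. The set where $\kappa_j(s)\le\kappa_j(\tau)/\vartheta$ contributes at most $\kappa_j(\tau)f(\tau)/\vartheta$ to $Q[\kappa_j](\tau)$. On its complement we have $s<\vartheta\tau$. Since $k^2e^{-kx}\le x^{-2}$, the complement contributes at most $\mup/((1-\vartheta)^2\tau)$. Hence
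\begin{align*}
d\,\tau\kappa_j(\tau)\le A+\mup(1-\vartheta)^{-2},
\end{align*}
and $s\kappa_j(s)$ is bounded uniformly in $s$ and $j$. By \eqref{eq:dom}, the functions $Q[\kappa_j]$ and their derivatives are uniformly bounded on compact subsets of $(0,T]$. Also $f_j'\to f'$ uniformly on such sets. By the Arzel\`a-Ascoli theorem, a subsequence of $\kappa_j=(f_j'+Q[\kappa_j])/m$ converges locally uniformly on $(0,T]$. By \eqref{eq:dom} and dominated convergence, the limit satisfies \eqref{eq:both}. The lower bound follows from \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Apply Lemma \ref{lem:exist} to $f=n_{\hk}$, for which $f(0)=M(\hk_0-\hk)$, and then Theorem \ref{thm:reduce}.
\end{proof}

\subsection{Non-integrable risk tolerance}

\begin{proof}[Proof of Theorem \ref{thm:twins}]
We have $\nu(\alpha)=\int_0^\infty\frac{\alpha}{\alpha+x}e^{-x}dx$. So $\nu(\alpha)\to0$ as $\alpha\to0$, and $\nu(\alpha)\ge\alpha/(1+\alpha)$ by Jensen's inequality. Put $\omega=e^{-\alpha(\tau-s)/s}$. The substitution $z=(\tau-s)/s$, with an integration by parts for the last identity, gives
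\begin{align}\label{eq:ids}
\int_0^\tau\frac\alpha s\,\omega\,ds=\nu(\alpha),\qquad
\int_0^\tau\frac{\alpha^2}{s^2}\,\omega\,ds=\frac\alpha\tau,\qquad
\int_0^\tau(1-\omega)\,ds=\tau\nu(\alpha).
\end{align}
Let $\hk$ be as in the theorem; it is positive for small $\alpha$. For continuous $\xi$ on $(0,T]$ with $\|\xi\|\le\min\kappa_0$, define
\begin{align*}
\kappa^\xi(\tau)=\kappa_0(\tau)+\frac\alpha\tau+\xi(\tau),\qquad
\mathcal T\xi(\tau)=\frac{n_{\hk}'(\tau)+Q[\kappa^\xi](\tau)}{m(\tau)}-\kappa_0(\tau)-\frac\alpha\tau .
\end{align*}
The function $\mathcal T\xi$ is continuous on $(0,T]$ by \eqref{eq:dom}. Put $h=m(s)e^{-\kappa_0(s)(\tau-s)}$. Since $\kappa_0$ solves \eqref{eq:second}, the second identity in \eqref{eq:ids} gives
\begin{align*}
m\,\mathcal T0=n_{\hk}'-n'-\int_0^\tau h\kappa_0^2(1-\omega)\,ds+2\int_0^\tau h\kappa_0\frac\alpha s\,\omega\,ds+\int_0^\tau\big(h-m(\tau)\big)\frac{\alpha^2}{s^2}\,\omega\,ds .
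\end{align*}
Here $\|n_{\hk}'-n'\|=O(\nu(\alpha))$, and $|h-m(\tau)|=O(\tau)$ uniformly in $s\le\tau$ because $m$ is Lipschitz. So $\|\mathcal T0\|=O(\nu(\alpha))$ by \eqref{eq:ids}.

With $K=2\|\kappa_0\|$ we have $\alpha/s\le\kappa^\xi(s)\le K+\alpha/s$. Hence \eqref{eq:lip} gives
\begin{align*}
|\mathcal T\xi_1(\tau)-\mathcal T\xi_2(\tau)|\le\frac{\mup}{\mlo}\int_0^\tau\Big(2K+\frac{2\alpha}se^{-\alpha(\tau-s)/(2s)}\Big)|\xi_1(s)-\xi_2(s)|\,ds .
\end{align*}
In the norm $\|\xi\|_\Lambda=\sup_\tau e^{-\Lambda\tau}|\xi(\tau)|$, the Lipschitz constant of $\mathcal T$ is thus at most $(\mup/\mlo)(2K/\Lambda+4\nu(\alpha/2))$. For $\Lambda=8K\mup/\mlo$ and small $\alpha$ this is at most $1/2$. For small $\alpha$, the ball $\|\xi\|_\Lambda\le2\|\mathcal T0\|$ lies in the domain of $\mathcal T$ and is mapped into itself. It contains a fixed point $\xi_\alpha$, and $\|\xi_\alpha\|=O(\nu(\alpha))$.

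The function $\kappa=\kappa^{\xi_\alpha}$ satisfies $N[\kappa]'=m\kappa-Q[\kappa]=n_{\hk}'$ on $(0,T]$. Since $\kappa_0+\xi_\alpha$ is bounded, the first identity in \eqref{eq:ids} gives $N[\kappa](0+)=m(0)\nu(\alpha)=n_{\hk}(0)$. So \eqref{eq:first} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:merton}]
By Theorem \ref{thm:ident}, the given fit has $\kappa\equiv\hk_0$. Put $d=\hk_0-\hk$, $\tilde m(\tau)=e^{\hk_0\tau}m(\tau)$ and $f(\tau)=Mde^{d\tau}$. Condition \eqref{eq:merton} says that $f<\tilde m$. Lemma \ref{lem:exist}, with $\tilde m$ in place of $m$, gives a continuous $\xi$ on $(0,T]$, with $\tau\xi(\tau)$ between two positive constants, such that
\begin{align*}
\int_0^\tau\tilde m(s)\xi(s)e^{-\xi(s)(\tau-s)}ds=Mde^{d\tau}.
\end{align*}
Integration in $\tau$ yields $\int_0^\tau\tilde m(s)e^{-\xi(s)(\tau-s)}ds=\int_0^\tau\tilde m\,ds-M(e^{d\tau}-1)$. For $\kappa=\hk_0+\xi$ these two identities give
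\begin{align*}
N[\kappa](\tau)&=e^{-\hk_0\tau}\Big(\hk_0\int_0^\tau\tilde m\,ds-\hk_0M(e^{d\tau}-1)+Mde^{d\tau}\Big)\\
&=n(\tau)+M\hk_0e^{-\hk_0\tau}-M\hk e^{-\hk\tau}=n_{\hk}(\tau).
\end{align*}
Now apply Theorem \ref{thm:reduce}.
\end{proof}

Theorem \ref{thm:sharp} needs two lemmas. The first makes a nonnegative residual arbitrarily small by switching to a large value $k$ on a finely spread set. Write $D_kf=f+f'/k$.

\begin{lemma}\label{lem:mix}
Let $0<\kappa\le K$ and $k\ge2K$, and suppose that $f=D_k(n-N[\kappa])\ge0$ almost everywhere. There is a Borel function $\rho$ with the following properties.
\begin{enumerate}
\item $0\le\rho\le2e^{KT}\|f\|/\mlo$.
\item If $0<\theta\le1$ and $D_kn\le\theta m$, then $\rho\le\theta$.
\item If $\rho\le1$, there are Borel sets $A_i$ with $\int_{A_i}\varphi\to\int_0^T\rho\varphi$ for all $\varphi\in L^1$, such that $N[k1_{A_i}+\kappa1_{A_i^c}]\to n$ uniformly.
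\end{enumerate}
\end{lemma}

\begin{proof}
All identities for bounded functions are understood almost everywhere. Put
\begin{align*}
Gw(\tau)=\int_0^\tau w(s)\kappa(s)e^{-\kappa(s)(\tau-s)}ds .
\end{align*}
The kernel lies in $[0,K]$. By the Neumann series, $(1-G)^{-1}$ preserves positivity and has norm at most $e^{KT}$ on $L^\infty$. Put $w_1=m(1-\kappa/k)\ge\mlo/2$ and define $\rho$ by $\rho w_1=(1-G)^{-1}f$. This gives the first claim.

Direct differentiation shows that $D_kN[\kappa]=m\kappa/k+Gw_1\ge0$, so $(1-G)w_1=m-D_kN[\kappa]$. If $D_kn\le\theta m$, then $f\le\theta m-D_kN[\kappa]\le\theta(1-G)w_1$, and hence $\rho\le\theta$.

For the third claim put
\begin{align*}
S(\tau)=\int_0^\tau\rho(s)m(s)\big(ke^{-k(\tau-s)}-\kappa(s)e^{-\kappa(s)(\tau-s)}\big)ds .
\end{align*}
Then $D_kS=(1-G)(\rho w_1)=f$. Both $S$ and $n-N[\kappa]$ are Lipschitz and vanish at zero, so they coincide. Divide $[0,T]$ into $i$ equal cells $I$, and let $A_i$ consist of the initial subinterval of length $\int_I\rho$ of each cell. Then $\int_{A_i}\varphi\to\int\rho\varphi$ for continuous $\varphi$, and by density for all $\varphi\in L^1$. Hence $N[k1_{A_i}+\kappa1_{A_i^c}]\to N[\kappa]+S=n$ pointwise. These functions have a common Lipschitz constant, so the convergence is uniform.
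\end{proof}

The second lemma creates a nonnegative residual by lowering $\kappa$ near $\tau=0$, and then applies the first. It is essential that the new bound $K'$ does not depend on the new accuracy $\delta'$.

\begin{lemma}\label{lem:step}
Under the assumptions of Theorem \ref{thm:sharp} on $n$ and $\Phi$, let $K,\varepsilon>0$. There are $\delta,\ell,h_*>0$ and $K'\ge K$ such that the following holds. Let $0<\kappa\le K$ with $\|N[\kappa]-n\|\le\delta$, and let $h\in(0,h_*]$ and $\delta'>0$. Then there is $0<\tilde\kappa\le K'$ with
\begin{align*}
\|N[\tilde\kappa]-n\|\le\delta',\qquad \int_{\{\tilde\kappa\ne\kappa\}}\big(1+\Phi(\tilde\kappa)\big)d\tau\le\varepsilon,\qquad |\{\tilde\kappa=h\}|\ge\ell/2 .
\end{align*}
\end{lemma}

\begin{proof}
Put $c_0=n'(0)/2$ and
\begin{align*}
c_1=\frac{c_0e^{-KT}}4,\quad h_*=\min\Big\{K,\frac{c_1}{\mup}\Big\},\quad \Lambda=\|n'\|+\mup K(1+KT),\quad c_2=\frac{4\Lambda e^{KT}}{\mlo}.
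\end{align*}
For $\ell\in(0,T)$ put $\delta=c_1\ell$ and $K'=k=\Lambda/(c_1\ell)$. Choose $\ell$ so small that $n'\ge c_0$ on $[0,\ell]$, $k\ge2K$, $c_2\ell\le1/4$ and
\begin{align}\label{eq:cost}
\ell\big(1+\Phi(K)\big)+2c_2T\ell\big(1+\Phi(k)\big)\le\varepsilon .
\end{align}
This is possible because $k\ell$ is constant and $\Phi(k)/k\to0$.

Let $\kappa^-=h$ on $[0,\ell]$ and $\kappa^-=\kappa$ elsewhere, and put $R=n-N[\kappa^-]$. Then $|R'|\le\Lambda$, so $|R'|/k\le c_1\ell$. On $[0,\ell]$ we have $R'\ge c_0-\mup h\ge0$, and hence $0\le R\le\Lambda\ell$. For $\tau\ge\ell$,
\begin{align*}
R(\tau)=\big(n-N[\kappa]\big)(\tau)+\int_0^\ell m(s)\kappa(s)e^{-\kappa(s)(\tau-s)}ds-\int_0^\ell m(s)he^{-h(\tau-s)}ds .
\end{align*}
The first and last terms are each at most $c_1\ell$ in absolute value. The middle term is at most $\mup K\ell$, and it is at least
\begin{align*}
e^{-KT}N[\kappa](\ell)\ge e^{-KT}(c_0\ell-\delta)\ge3c_1\ell .
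\end{align*}
Thus $c_1\ell\le R\le\Lambda\ell$ on $[\ell,T]$. Altogether $0\le D_kR\le2\Lambda\ell$ almost everywhere.

Apply Lemma \ref{lem:mix} to $\kappa^-$. It gives $\rho\le c_2\ell\le1/4$. For large $i$ we therefore have $|A_i|\le2c_2T\ell$ and $|A_i\cap[0,\ell]|\le\ell/2$, and $\tilde\kappa=k1_{A_i}+\kappa^-1_{A_i^c}$ satisfies $\|N[\tilde\kappa]-n\|\le\delta'$. The two measure bounds and \eqref{eq:cost} give the other claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We choose all constants first. Start with $K_0=K$ and $\varepsilon_0=\varepsilon/2$. Given $(K_j,\varepsilon_j)$, let $\delta_j$, $\ell_j$, $h_j$ and $K_{j+1}$ be the constants $\delta$, $\ell$, $h_*$ and $K'$ of Lemma \ref{lem:step}, and set
\begin{align*}
\varepsilon_{j+1}=\min\Big\{\frac{\varepsilon_j}2,\ \frac{\ell_0}8,\ \frac1{(j+1)K_{j+1}}\Big\}.
\end{align*}
Take $\delta=\delta_0$, let $\kappa_0$ be as in the theorem and fix $h\in(0,h_0]$. Apply the lemma repeatedly, with this $h$ in the first step and with $h_j$ in the later ones. We obtain functions $0<\kappa_j\le K_j$ and sets $E_j=\{\kappa_{j+1}\ne\kappa_j\}$ such that
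\begin{align*}
\|N[\kappa_{j+1}]-n\|\le\min\Big\{\delta_{j+1},\frac1{j+1}\Big\},\qquad \int_{E_j}\big(1+\Phi(\kappa_{j+1})\big)d\tau\le\varepsilon_j .
\end{align*}
By the Borel-Cantelli lemma, $\kappa_j(s)$ is eventually constant for almost every $s$. Let $\kappa(s)$ be this constant, and put $\kappa=\kappa_0$ on the remaining null set. Considering the last change at each point gives
\begin{align*}
\int_{\{\kappa\ne\kappa_0\}}\big(1+\Phi(\kappa)\big)d\tau\le\sum_{j\ge0}\varepsilon_j\le\varepsilon .
\end{align*}

For every $\tau$, Fatou's lemma gives $N[\kappa](\tau)\le n(\tau)$. For $j\ge1$ we have $|\{\kappa\ne\kappa_j\}|\le2\varepsilon_j$, so
\begin{align*}
N[\kappa](\tau)\ge N[\kappa_j](\tau)-2\varepsilon_j\mup K_j\ge n(\tau)-\frac{1+2\mup}j .
\end{align*}
Hence $N[\kappa]=n$ everywhere, and Theorem \ref{thm:reduce} gives an exact fit with $\hk=\hk_0$.

Finally, $|\{\kappa=h\}|\ge\ell_0/2-2\varepsilon_1>0$. A function takes at most countably many values on sets of positive measure. Letting $h$ range over $(0,h_0]$ therefore produces uncountably many different fits.
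\end{proof}

\subsection{Approximate fits}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Put $\kappa(\tau)=\gamma^2\varepsilon\psi(T-\tau)$, with $\psi\equiv1$ for the first claim. The assumptions imply that $n(\tau)/\tau$ is bounded below by a positive constant. So for small $\varepsilon$, the $C^1$ function $R=n-N[\kappa]$ satisfies $R(0)=0$, $R'(0)>0$ and $R>0$ on $(0,T]$. Choose $\theta'<\theta$ with $n<\theta'm$ on $[0,T]$. For large $k$ we have $D_kR\ge0$ and $D_kn\le\theta'm$. Lemma \ref{lem:mix} gives $\kappa_i=k1_{A_i}+\kappa1_{A_i^c}$ with $N[\kappa_i]\to n$ uniformly and $\lim|A_i|\le\theta'T$. For large $i$, Theorem \ref{thm:sharp} with $K=k$ turns $\kappa_i$ into an exact fit by a change on a set of measure at most $(\theta-\theta')T/2$. This proves the second claim.

For the first claim, approximate the $\kappa_i$ in $L^1$ by continuous functions with values in $[\min\kappa,k]$. By \eqref{eq:lip}, this yields continuous $\tilde\kappa_j$ with $N[\tilde\kappa_j]\to n$ uniformly. Take $\hk=\hk_0$ and use \eqref{eq:bij} to choose $(m_P,M_P)=\omega_j(m,M)$, where
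\begin{align*}
\omega_j=\frac{v_0-F(0)}{v_0-F(0)+\int_0^T(n-N[\tilde\kappa_j])\,d\tau}\longrightarrow1 .
\end{align*}
By \eqref{eq:gP}, \eqref{eq:VP} and \eqref{eq:vint}, the resulting profile $P_j$ satisfies the budget equation, and its mean consumption, wealth and exposure converge uniformly to $C$, $v$ and $pv$. Hence $\Delta(P_j)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Implied constants depend only on $K$ and the data. The left side of the claim is at most $KT$, so we may assume that $\Delta=\Delta(P)$ is small, and by Theorem \ref{thm:ident} that it is positive. By \eqref{eq:meanode} and Gronwall's inequality, $\IE[V^\star]-v=O(\Delta)$ uniformly. So $m_P-m$, $M_P-M$ and $g_P-g$ are $O(\Delta)$. Letting $\tau\to0$ in \eqref{eq:gP} gives $\hk-\hk_0=O(\Delta)$. Since $N[\kappa_0]=n$, \eqref{eq:gP} now shows that $d=N[\kappa]-N[\kappa_0]$ satisfies $\|d\|=O(\Delta)$.

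The derivative $d'=m(\kappa-\kappa_0)-Q[\kappa]+Q[\kappa_0]$ has total variation $O(1)$, because $m$, $Q[\kappa]$ and $Q[\kappa_0]$ have bounded Lipschitz constants and $\kappa,\kappa_0$ are monotone. On any interval $I$,
\begin{align*}
\int_I|d'|\,d\tau\le2\|d\|+|I|\operatorname{Var}_I(d').
\end{align*}
Summing over $\lceil\Delta^{-1/2}\rceil$ equal intervals gives $\int_0^T|d'|\,d\tau=O(\Delta^{1/2})$. By \eqref{eq:lip},
\begin{align*}
m(\tau)|\kappa(\tau)-\kappa_0(\tau)|\le|d'(\tau)|+2K\int_0^\tau m|\kappa-\kappa_0|\,ds .
\end{align*}
Gronwall's inequality yields $\mlo\int_0^T|\kappa-\kappa_0|\,d\tau\le e^{2KT}\int_0^T|d'|\,d\tau=O(\Delta^{1/2})$.
\end{proof}

\end{document}
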